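# Contextual Combinatorial Cascading Bandits: Only the Optimal Action Needs to Be Observable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual combinatorial cascading bandits with general monotone Lipschitz rewards. Existing regret bounds for this class deteriorate with $p^*$, the smallest probability that any feasible list is fully observed, so one unobservable list makes them vacuous. We replace $p^*$ by $p_{\rm opt}$, the observation probability of the optimal list. Our algorithm, C³-PUCB, has $n$-step regret $\tilde O(d\sqrt n/p_{\rm opt})$ in dimension $d$ without knowing $p_{\rm opt}$, and $\tilde O(d\sqrt{n/p_{\rm opt}})$ when tuned. It uses a known or learned model of the stopping criterion, and we show that some such information is necessary. We also prove that regret $M$ on instances with $p_{\rm opt}=1$ forces regret $\Omega(\min\{n,d^2n/(qM)\})$ on some instance with $p_{\rm opt}\ge q$. With Gaussian weights, C³-PUCB attains this whole trade-off up to one logarithmic factor.

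## 1. Introduction

In a multi-armed bandit, an agent learns about an action by playing it. Cascading feedback weakens this link. The agent proposes an ordered list, the list is scanned until a stopping criterion is met, and the remaining items stay hidden (Kveton et al., 2015a;b). A probe along a network path, for example, ends at the first failed link.

Li et al. (2016) introduced a contextual version with lists of length at most $K$, position discounts $\gamma_k$, $R$-sub-Gaussian weights, and any monotone $B$-Lipschitz reward. With $C_\gamma=\sum_k\gamma_k^2$, their main theorem (Theorem 4.3 there) bounds the regret of C³-UCB by
$$O\Big(\frac{dBR}{p^*}\sqrt{nK}\,\ln(C_\gamma n)\Big).\tag{1}$$
Here $p^*$ is a minimum over all rounds and all feasible lists. It can be exponentially small, or zero, because of lists that are far from optimal. Li et al. suggest that a further condition on the reward might detach $p^*$ from the regret, and later work followed that route. We keep their reward class and change the algorithm.

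First, we show that only the observation probability of the comparator matters. The algorithm penalizes a list by the reciprocal of an optimistic estimate of its observation probability. When that estimate is much too high, the observed prefix already carries enough information to pay for the mistake.

Second, we determine the cost of not knowing $p_{\rm opt}$. An algorithm that is optimal at $p_{\rm opt}=1$ must pay $1/p_{\rm opt}$ rather than $1/\sqrt{p_{\rm opt}}$.

Finally, we examine the two extra inputs that the algorithm uses: a stopping model and an oracle with a budget constraint. The first can be learned but cannot be dropped. The second serves a computational purpose.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm and the results, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Related Work

Table 1 lists the closest bounds. Section 4.3 compares them in more detail.

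| | additional requirement | regret |
|---|---|---|
| Li et al. (2016) | none | $d\sqrt n/p^*$ |
| Liu et al. (2023) | bounded weights | $d\sqrt{n/p^*}$ |
| Liu et al. (2023) | TPM rewards | $d\sqrt n$ |
| C³-PUCB | stopping model, budgeted oracle | $d\sqrt n/p_{\rm opt}$ |
| C³-PUCB, tuned | the same, and $p_{\rm opt}$ known | $d\sqrt{n/p_{\rm opt}}$ |

*Table 1. Regret bounds, omitting logarithms and the dependence on $B,R,K,\gamma$.*

Wang & Chen (2017) removed $p^*$ under the triggering probability modulated (TPM) condition, which says that rarely observed items have little effect on the reward. They also showed that a dependence on $p^*$ is unavoidable in the worst case without it. Liu et al. (2023) developed the contextual theory, and Vial et al. (2022) gave variance-aware bounds for the click model. For general rewards, $p^*$ still appears in recent bounds (Ye et al., 2025). For the conjunctive objective, Kveton et al. (2015b) and Li et al. (2016) replace $p^*$ by the optimal reward, using the product form of that objective.

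Lattimore (2015) characterized the trade-off between regrets against different arms of an ordinary bandit. We borrow his ideas of shifting the index of disfavored actions and of proving a lower bound through one favored action. In our problem, which actions should be favored depends on the unknown parameter.

Our lower bound requires the optimal value of a linear bandit to be hard to test. On the Euclidean ball, order $d/\varepsilon^2$ samples suffice for accuracy $\varepsilon$ (Maiti et al., 2026), so a different action set is needed. The preprint *Optimal-Value Estimation in Linear Bandits* (2026) places the cost for general action sets between $d/\varepsilon^2$ and $d^2/\varepsilon^2$. We claim no novelty for the rate $d^2/\varepsilon^2$ itself. We prove the version we need using lattice Gaussians (Banaszczyk, 1993; Micciancio & Regev, 2007), which Gribelyuk et al. (2025) applied to sketching lower bounds.

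Our estimator combines the ellipsoids of Abbasi-Yadkori et al. (2011) with the variance and uncertainty weights of Zhou & Gu (2022). Lemma B.1 is a variant of the subadditivity of Hellinger distance (Jayram, 2009; Foster et al., 2021).

## 3. Problem Formulation

Let $E$ be a finite set of items, and let $\mathcal S$ be a set of lists $A=(a_1,\dots,a_{|A|})$ of at most $K$ distinct items. In round $t$ the agent sees features $x_{t,a}\in\mathbb R^d$ with $\|x_{t,a}\|_2\le1$, which may depend on the past. Let $\mathcal H_t$ be the history including these features. Given $\mathcal H_t$, the weights $y_t(a)$ are independent with means
$$w_t(a)=\theta_*^\top x_{t,a}\in[0,1],$$
where $\theta_*$ is unknown and $\|\theta_*\|_2\le1$.

We treat two kinds of noise, each with a divergence $D$ (where $0/0=0$).

- **(N1)** The noise is $R$-sub-Gaussian, and $D(w,u)=(w-u)^2/R^2$.
- **(N2)** The weights lie in $[0,1]$. We set $R=1$ and $D(w,u)=(w-u)^2/\max\{w(1-w),|w-u|\}$.

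In both cases $(w-u)^2\le R^2D(w,u)$.

Playing $A$ reveals the weights of its first $O_t(A)\ge1$ items. To allow randomized stopping, give every item an independent random seed. Whether the scan stops at position $k$ is a function of $\mathcal H_t$, $A$, and the weights and seeds of $a_1,\dots,a_k$. Put $p_{t,A}=\mathbb P(O_t(A)=|A|\mid\mathcal H_t)$. The agent plays $A_t=(a^t_1,a^t_2,\dots)$, and we write $O_t=O_t(A_t)$.

The expected reward is $f(A,w_t)\in[0,1]$. With discounts $\gamma_k\in[0,1]$, it satisfies the two assumptions of Li et al. (2016).

**Monotonicity.** If $w\le u$ coordinatewise, then $f(A,w)\le f(A,u)$.

**Lipschitz continuity.** $|f(A,w)-f(A,u)|\le B\sum_k\gamma_k|w(a_k)-u(a_k)|$.

Let $A_t^*$ maximize $f(\cdot,w_t)$, with ties broken toward larger $p_{t,A}$. For $\alpha\in(0,1]$, define
$$R^\alpha(n)=\mathbb E\sum_{t=1}^n\big[\alpha f(A_t^*,w_t)-f(A_t,w_t)\big],\qquad \frac1{p_{\rm opt}}=\frac1n\,\mathbb E\sum_{t=1}^n\frac1{p_{t,A_t^*}}.$$
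Let $p^*$ be the largest constant that bounds every $p_{t,A}$ from below almost surely. Then $p_{\rm opt}\ge p^*$.

The agent has two further inputs.

**Stopping model.** This is a known function $\rho_t(A,u)\in[0,1]$ such that, for all $A\in\mathcal S$ and $u\in[0,1]^E$,
$$\rho_t(A,u)\le16\max\Big\{p_{t,A},\ \mathbb E\Big[\min\Big\{1,\sum_{k\le O_t(A)}D(w_t(a_k),u(a_k))\Big\}\,\Big|\,\mathcal H_t\Big]\Big\}.\tag{2}$$
The main example is the probability that $A$ would be fully observed if the means were $u$ (Section 4.2.2).

**Budgeted oracle.** The oracle receives weights $U$, a function $\bar p$ on $\mathcal S$, and a threshold $\tau$. If some list has $\bar p\ge\tau$, it returns a list $A$ with
$$\bar p(A)\ge\tau/2,\qquad f(A,U)\ge\alpha\max\{f(A',U):\bar p(A')\ge\tau\}.$$
Otherwise it returns any feasible list. It also reports $f(A,U)$.

This formulation contains the original one. The constant $\rho_t\equiv p^*$ is always a stopping model, and for constant $\bar p$ the ordinary $\alpha$-approximation oracle returns a valid list.

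## 4. Algorithms and Results

### 4.1. Algorithm

Put
$$\ell=\ln\big(5n(1+nK/R)\big),\qquad \beta=8\sqrt{d\ell},\qquad \Gamma=\max\{1,B^2R^2C_\gamma\}.$$
We estimate $\theta_*$ by weighted ridge regression:
$$V_t=I+\sum_{s\le t}\sum_{k\le O_s}\frac{x_{s,a_k^s}x_{s,a_k^s}^\top}{\sigma_s^2(a_k^s)},\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}\sum_{k\le O_s}\frac{x_{s,a_k^s}\,y_s(a_k^s)}{\sigma_s^2(a_k^s)}.\tag{3}$$
To define $\sigma_t$, let $\hat w_t(a)$ be $\hat\theta_{t-1}^\top x_{t,a}$ clipped to $[0,1]$, and let $b_t(a)=\beta\|x_{t,a}\|_{V_{t-1}^{-1}}$, where $\|x\|_V^2=x^\top Vx$. Then
$$\sigma_t^2(a)=R^2\ \text{ under (N1)},\qquad \sigma_t^2(a)=\hat w_t(a)(1-\hat w_t(a))+b_t(a)\ \text{ under (N2)}.$$
The confidence box and the normalized squared widths are
$$I_t=\{u\in[0,1]^E:|u(a)-\hat w_t(a)|\le b_t(a)\text{ for all }a\},\qquad s_t(a)=\frac{8b_t(a)^2}{\sigma_t^2(a)}.$$
Items with zero features are omitted from (3) and have $s_t(a)=0$. The next two lemmas hold however the lists are chosen.

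**Lemma 4.1.** *With probability at least $1-1/n$, we have $w_t\in I_t$ for all $t\le n$.*

**Lemma 4.2.** *If $w_t\in I_t$, then $D(w_t(a),u(a))\le s_t(a)$ for all $u\in I_t$ and $a\in E$. Moreover, on every sample path,*
$$\sum_{t=1}^n\min\Big\{1,\sum_{k\le O_t}s_t(a_k^t)\Big\}\le2^{11}d^2\ell^2.$$

The algorithm is optimistic about both the reward and the chance of seeing the whole list.

> **Algorithm 1: C³-PUCB (penalized UCB), with parameter $\eta>0$**
>
> Set $V_0=I$, $\hat\theta_0=0$ and $\mathcal T=\{0\}\cup\{2^{-j}:j=0,1,\dots,\ 2^{-j}>\eta/2\}$.
>
> For $t=1,\dots,n$:
> 1. Let $U_t(a)=\min\{1,\hat w_t(a)+b_t(a)\}$ and $\bar p_t(A)=\sup_{u\in I_t}\rho_t(A,u)$.
> 2. Call the oracle on $(U_t,\bar p_t,\tau)$ for each $\tau\in\mathcal T$.
> 3. Among the returned lists, play one maximizing $f(A,U_t)-\eta/(4\bar p_t(A))$, where $\eta/0=\infty$.
> 4. Observe the prefix and update (3).

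### 4.2. Results

#### 4.2.1. General Results

Our main theorem compares the algorithm with every sequence of lists at once.

**Theorem 4.3.** *For every $\eta>0$ and every, possibly random, sequence $A_1^\circ,\dots,A_n^\circ\in\mathcal S$, C³-PUCB satisfies*
$$\mathbb E\sum_{t=1}^n\big[\alpha f(A_t^\circ,w_t)-f(A_t,w_t)\big]\le\mathbb E\sum_{t=1}^n\min\Big\{1,\frac{\eta}{\rho_t(A_t^\circ,w_t)}\Big\}+\frac{2^{15}\,\Gamma d^2\ell^2}{\eta}+1.\tag{4}$$

No list other than the comparator appears on the right. A round in which the comparator is unobservable contributes only 1 to the sum.

*Proof (sketch).* Measure the information supplied by $A$ by
$$J_t(A)=\mathbb E\Big[\min\Big\{1,\sum_{k\le O_t(A)}s_t(a_k)\Big\}\,\Big|\,\mathcal H_t\Big].$$
The following inequality involves the optimistic probability $\bar p_t(A)$, and it holds even when the true probability is zero.

**Lemma 4.4.** *If $w_t\in I_t$, then for all $A\in\mathcal S$ and $u\in I_t$,*
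$$\bar p_t(A)\,\big(f(A,u)-f(A,w_t)\big)^2\le16\,\Gamma J_t(A).$$

The penalty of the played list therefore absorbs its overestimate, up to $16\Gamma J_t(A_t)/\eta$. Lemma 4.2 sums these terms, and only the comparator's penalty remains. See Appendix A. □

#### 4.2.2. Known Stopping Criterion

Suppose the weights are Bernoulli, treated under (N2), or Gaussian with variance $R^2$, treated under (N1). The stopping criterion is known but otherwise arbitrary. Let $\rho_t(A,u)$ be the probability of full observation under means $u$. For example, if the scan stops at the first zero, then $\rho_t(A,u)=\prod_{k<|A|}u(a_k)$.

**Corollary 4.5.** *This $\rho_t$ is a stopping model, and $\rho_t(A,w_t)=p_{t,A}$. For any $q_0\in(0,1]$, the choice $\eta=d\ell\sqrt{\Gamma q_0/n}$ gives*
$$R^\alpha(n)=O\Big(d\ell\sqrt{\Gamma n}\,\Big(\frac1{\sqrt{q_0}}+\frac{\sqrt{q_0}}{p_{\rm opt}}\Big)\Big).$$
*In particular, $q_0=1$ gives $O(d\ell\sqrt{\Gamma n}/p_{\rm opt})$, and any $q_0\le p_{\rm opt}$ gives $O(d\ell\sqrt{\Gamma n/q_0})$.*

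#### 4.2.3. Unknown Stopping Criterion

The model can also be learned, with no knowledge of the weight distributions beyond (N1) or (N2). Suppose each item carries a binary flag, an unknown function of $\mathcal H_t$ and its own weight and seed. The scan stops at the first flagged item. Given $\mathcal H_t$, item $a$ is flagged with probability $\phi_*^\top x'_{t,a}$. The features $x'_{t,a}\in\mathbb R^d$ are revealed, $\phi_*$ is unknown, and both have norm at most 1.

The agent sees the flags at positions $k\le\min\{O_t,|A_t|-1\}$. Run a second copy of (3) on them under (N2), with $\ell'=\ln(5n(1+nK))$. Let $L_t(a)$ be the lower endpoints of its confidence box, and use $\bar p_t(A)=\prod_{k<|A|}(1-L_t(a_k))$ in Algorithm 1.

**Theorem 4.6.** *For this variant, the left side of (4) is at most*
$$\mathbb E\sum_{t=1}^n\min\Big\{1,\frac{\eta}{p_{t,A_t^\circ}}\Big\}+\frac{2^{15}\,\Gamma d^2(\ell^2+\ell'^2)}{\eta}+2.$$

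Some information about the criterion is indispensable.

**Proposition 4.7.** *If the stopping criterion is arbitrary and unknown, every algorithm has $R^1(n)=\Omega(\min\{n,2^{\Omega(d)}\})$ for large $d$, on some instance with $K=2$, $B=1$, Bernoulli weights and $p_{\rm opt}=1$.*

#### 4.2.4. Lower Bound

The first position is always observed, so the lower bound involves $C'=\sum_{k\ge2}\gamma_k^2$.

**Theorem 4.8.** *There is a universal $c>0$ with the following property. Let $d,K\ge2$, $n\ge1$, $q\in(0,1]$ and $B,R,M,C'>0$. There is a problem with fixed features, Gaussian weights of variance $R^2$ and a known stopping criterion, in which only $\theta_*$ is unknown, such that the following holds. If an algorithm has $R^1(n)\le M$ whenever $p_{\rm opt}=1$, then for some $\theta_*$ with $p_{\rm opt}\ge q$,*
$$R^1(n)\ge c\,n\min\Big\{1,\ B\sqrt{C'},\ \frac{B^2R^2C'd^2}{qM}\Big\}.$$

*Proof (sketch).* One safe list is always observed. The other lists are indexed by lattice points and are fully observed with probability $q$. One of them is optimal when the parameter lies on the lattice, and the safe list is optimal when it lies far from the lattice. The budget $M$ allows too few observations to distinguish a Gaussian parameter from a lattice Gaussian one. See Appendix C. □

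Fix $n,d,K,B,R,\gamma$ and take $\alpha=1$. For an algorithm, let $\mathcal R(q)$ be its worst-case regret over the Gaussian instances of Section 4.2.2 with $p_{\rm opt}\ge q$.

**Corollary 4.9.** *Suppose $d\ge2$, $R\le1$, $B^2R^2C_\gamma\ge1$ and $C'\ge C_\gamma/2$. For every algorithm there is a single $\eta$ such that, for all $q\in(0,1]$ simultaneously, the worst-case regret of C³-PUCB over these instances is $O(\ell\,\mathcal R(q))$.*

### 4.3. Discussions

When $BR\sqrt K\ge1$, we have $\sqrt\Gamma\le BR\sqrt K$. Corollary 4.5 with $q_0=1$ is then (1) with $p_{\rm opt}$ in place of $p^*$, apart from the argument of the logarithm.

A Lipschitz reward satisfies the variance modulated condition of Liu et al. (2023) with coefficient $O(B\sqrt{C_\gamma})$. Their bound for Bernoulli weights is therefore $\tilde O(Bd\sqrt{C_\gamma n/p^*})$. When $B^2C_\gamma\ge1$, any $q_0\in[p^*,p_{\rm opt}]$ improves it by the factor $\sqrt{q_0/p^*}$, which is unbounded. Without a stopping model, the choice $\rho_t\equiv p^*$ recovers their rate. The algorithm then plays the ordinary oracle's answer and needs neither $p^*$ nor $\eta$. For TPM rewards their bounds contain no observation probability, and we do not improve those.

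The gain cannot come from a sharper analysis of C³-UCB. Take two lists $(1,2)$ and $(3,4)$ with features $e_1,e_2,e_3,e_3$ and $\theta_*=(0,0,0.4)$. Let the weights be Bernoulli, stop at the first zero, and let $f$ be the average of the two means. Item 2 is never seen, so from round 2 on C³-UCB gives the first list an index of at least $1/2$. On its confidence event, the index of the second list is below $1/2$ after $O(\ln n)$ plays. Its regret with an exact oracle is thus $\Omega(n)$. Here $p_{\rm opt}=0.4$, and C³-PUCB has regret $O(\sqrt n\ln n)$.

The budgeted oracle adds a constraint to the offline problem. Appendix D implements it in polynomial time for additive rewards on lists and on acyclic networks. It also gives a variant that uses only the ordinary oracle, at a greater computational cost.

## 5. Conclusions

Given a stopping model, the regret for general cascading rewards depends on how observable the optimal list is, and the other lists play no role. One penalty parameter traces the optimal trade-off across observation probabilities, up to a logarithm. Our lower bound uses Gaussian weights and exponentially many items in $d$. The exact trade-off for Bernoulli weights and for small ground sets remains open.

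## A. Proof of Theorem 4.3

We begin with two facts. With $\chi=1+nK/R$,
$$I\preceq V_t\preceq\chi^2I\qquad(t\le n).\tag{5}$$
Under (N1), this follows from $\lambda_{\max}(V_t)\le1+nK/R^2$. Under (N2), put $\mu_t=\lambda_{\max}(V_t)^{1/2}$. Since $\sigma_t^2(a)\ge b_t(a)\ge\|x_{t,a}\|_2^2/\mu_{t-1}$, we have $\mu_t^2\le\mu_{t-1}^2+K\mu_{t-1}$. Hence $\mu_t\le\mu_{t-1}+K$, which gives (5).

Next, the function $w(1-w)$ is 1-Lipschitz on $[0,1]$. So under (N2), if $w_t\in I_t$ and $v=w_t(a)(1-w_t(a))$, then
$$v\le\sigma_t^2(a)\le v+2b_t(a).\tag{6}$$

**Proof of Lemma 4.1.** Let $r=\sqrt{d\ell}\ge1$. Let $\mathcal N$ be a $1/(2\chi)$-net of the Euclidean unit ball with $|\mathcal N|\le(5\chi)^d$.

Reveal the feedback one item at a time. For observation $i$, write $x_i,\sigma_i,w_i,\xi_i$ for its feature, scale, mean and noise. Whether a position is reached is decided by the earlier positions, so the noise assumption holds conditionally on all earlier feedback.

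For $z\in\mathcal N$, put $\lambda_i=r\,z^\top x_i/\sigma_i^2$. Under (N1), call every observation *regular*. Under (N2), call it regular if $|\lambda_i|\le1$ and $w_i(1-w_i)\le\sigma_i^2$. Regularity is predictable.

For a regular observation, the conditional expectation of $e^{\lambda_i\xi_i}$ is at most $e^{\lambda_i^2\sigma_i^2}$. Under (N2) this uses $e^x\le1+x+x^2$ for $|x|\le1$ and $\operatorname{Var}\xi_i\le w_i(1-w_i)$. Apply Ville's inequality and a union bound. With probability at least $1-|\mathcal N|e^{-r^2}\ge1-1/n$,
$$\sum_{i\text{ regular}}(\lambda_i\xi_i-\lambda_i^2\sigma_i^2)\le r^2\quad\text{at all times and for all }z\in\mathcal N.\tag{7}$$

On this event we prove $\|\hat\theta_t-\theta_*\|_{V_t}\le\beta$ by induction. By Cauchy–Schwarz, this inequality implies $w_{t+1}\in I_{t+1}$. It holds for $t=0$. Suppose it holds before $t$, so that $w_s\in I_s$ for all $s\le t$.

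Let $S=\sum_ix_i\xi_i/\sigma_i^2$, summed over rounds $1,\dots,t$. If $S\ne0$, put $z_0=V_t^{-1}S/\|S\|_{V_t^{-1}}$, so $\|z_0\|_2\le\|z_0\|_{V_t}=1$. By (5), some $z\in\mathcal N$ has $\|z-z_0\|_{V_t}\le1/2$. Then
$$\|z\|_{V_t}\le\tfrac32,\qquad z^\top S\ge\tfrac12\|S\|_{V_t^{-1}}.$$

Every observation so far is regular for this $z$. Indeed, under (N2) the variance condition follows from (6), and an observation from round $s\le t$ has
$$|\lambda_i|\le\frac{\frac32r\|x_i\|_{V_t^{-1}}}{\beta\|x_i\|_{V_{s-1}^{-1}}}\le1.$$
So (7) gives $r\,z^\top S\le r^2+r^2\|z\|_{V_t}^2$, and therefore $\|S\|_{V_t^{-1}}\le13r/2$. Since $\hat\theta_t-\theta_*=V_t^{-1}(S-\theta_*)$, we get $\|\hat\theta_t-\theta_*\|_{V_t}\le13r/2+1\le\beta$. □

**Proof of Lemma 4.2.** Drop the indices $t,a$. We have $|u-w|\le2b$, which settles (N1). Under (N2), $D(w,u)$ is nondecreasing in $|u-w|$, so (6) gives
$$D(w,u)\le\frac{4b^2}{\max\{v,2b\}}\le\frac{8b^2}{v+2b}\le s.$$

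For the second claim, put $z_t=\sum_{k\le O_t}s_t(a_k^t)/(8\beta^2)$. The inequality $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$ gives $\det V_t\ge(1+z_t)\det V_{t-1}$. Using $\min\{1,z\}\le2\ln(1+z)$ and (5),
$$\sum_t\min\{1,8\beta^2z_t\}\le16\beta^2\ln\det V_n\le32\beta^2d\ell=2^{11}d^2\ell^2.\qquad\square$$

**Proof of Lemma 4.4.** Let $g=f(A,u)-f(A,w_t)$. Lipschitz continuity, Cauchy–Schwarz and Lemma 4.2 give $g^2\le B^2R^2C_\gamma\sum_{k\le|A|}s_t(a_k)$. Also $g^2\le1$. Hence
$$g^2\le\Gamma\min\Big\{1,\sum_{k\le|A|}s_t(a_k)\Big\}.$$
Restricting the expectation in $J_t(A)$ to the event $O_t(A)=|A|$ shows that $p_{t,A}\,g^2\le\Gamma J_t(A)$.

By (2) and Lemma 4.2, $\bar p_t(A)\le16\max\{p_{t,A},J_t(A)\}$. Multiply by $g^2$ and use $J_t(A)g^2\le\Gamma J_t(A)$. □

**Proof of Theorem 4.3.** Put $\Delta_t=\alpha f(A_t^\circ,w_t)-f(A_t,w_t)\le1$ and $\rho=\rho_t(A_t^\circ,w_t)$. We claim that, if $w_t\in I_t$,
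$$\Delta_t\le\min\{1,\eta/\rho\}+16\Gamma J_t(A_t)/\eta.\tag{8}$$

This is immediate when $\rho\le\eta$. Otherwise, choose $\tau\in\mathcal T$ with $\rho/2<\tau\le\rho$. We have $\bar p_t(A_t^\circ)\ge\rho\ge\tau$. So the list $A$ returned for $\tau$ satisfies $\bar p_t(A)\ge\rho/4$ and, by monotonicity, $f(A,U_t)\ge\alpha f(A_t^\circ,w_t)$. The choice of $A_t$ gives
$$f(A_t,U_t)-\frac{\eta}{4\bar p_t(A_t)}\ge\alpha f(A_t^\circ,w_t)-\frac\eta\rho.\tag{9}$$
In particular $\bar p_t(A_t)>0$. With $g=f(A_t,U_t)-f(A_t,w_t)$, the AM–GM inequality yields
$$\Delta_t\le\frac\eta\rho+g-\frac{\eta}{4\bar p_t(A_t)}\le\frac\eta\rho+\frac{\bar p_t(A_t)g^2}{\eta}.$$
Since $U_t\in I_t$, Lemma 4.4 proves (8).

Now sum over $t$ and take expectations. Rounds with $w_t\notin I_t$ contribute at most 1 in total, by Lemma 4.1. The tower rule and Lemma 4.2 give $\mathbb E\sum_tJ_t(A_t)\le2^{11}d^2\ell^2$. □

## B. Proofs of Corollary 4.5, Theorem 4.6 and Proposition 4.7

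The affinity of two laws is $\int\sqrt{dP\,dP'}$. Their squared Hellinger distance $h^2$ is one minus the affinity.

**Lemma B.1.** *Let $P,P'$ be product laws of $(Y_1,\dots,Y_m)$ whose $k$-th marginals are at squared Hellinger distance $h_k^2$. Let $O\in\{1,\dots,m\}$ be a stopping time, and put*
$$J=\mathbb E_P\min\Big\{1,\sum_{k\le\min\{O,m-1\}}h_k^2\Big\}.$$
*Then $P'(O=m)\le16\max\{P(O=m),J\}$.*

*Proof.* Write $r_k=P(O\ge k)$ and $r_k'=P'(O\ge k)$. Let $j\le m$ be the largest index with $\sum_{k<j}h_k^2\le1$. If $j<m$, the minimum defining $J$ equals 1 on $\{O\ge j\}$. So in all cases
$$r_j\le\max\{P(O=m),J\},\qquad\sum_{k<j}r_kh_k^2\le J.$$

Consider the two laws of the stopped sequence $(Y_1,\dots,Y_{\min\{O,k\}})$. Passing from $k-1$ to $k$ leaves the part of their affinity on $\{O<k\}$ unchanged. It multiplies the part on $\{O\ge k\}$ by $1-h_k^2$, and that part is at most $\sqrt{r_kr_k'}$ by Cauchy–Schwarz. Hence their Hellinger distance $H$ at $k=j-1$ satisfies
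$$H^2\le\sum_{k<j}h_k^2\sqrt{r_kr_k'}.$$

For $k\le j$, the event $\{O\ge k\}$ is determined by this stopped sequence. The triangle inequality in $L^2$ therefore gives $\sqrt{r_k'}\le\sqrt{r_k}+\sqrt2H$. Substituting and applying Cauchy–Schwarz,
$$H^2\le J+\sqrt2H\sum_{k<j}h_k^2\sqrt{r_k}\le J+H\sqrt{2J}.$$
Thus $H\le2\sqrt J$, and $\sqrt{r_m'}\le\sqrt{r_j'}\le\sqrt{r_j}+2\sqrt{2J}$. The claim follows because $1+2\sqrt2<4$. □

**Proof of Corollary 4.5.** For Gaussians with means $w,u$, we have $h^2=1-e^{-(w-u)^2/(8R^2)}\le D(w,u)$. For Bernoulli laws with $w\ne u$,
$$h^2=\frac{(w-u)^2}{2(\sqrt w+\sqrt u)^2}+\frac{(w-u)^2}{2(\sqrt{1-w}+\sqrt{1-u})^2}\le D(w,u),$$
because both squared sums are at least $\max\{w(1-w),|w-u|\}$.

Apply Lemma B.1 conditionally on $\mathcal H_t$, with $Y_k$ the weight and seed of $a_k$. This proves (2). Taking $A_t^\circ=A_t^*$ in (4) gives
$$R^\alpha(n)\le\frac{n\eta}{p_{\rm opt}}+\frac{2^{15}\Gamma d^2\ell^2}{\eta}+1.$$
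Substituting $\eta$ finishes the proof. □

**Proof of Theorem 4.6.** Whether a flag is observed is decided by the earlier positions, so Lemmas 4.1 and 4.2 apply to the second estimator. Define $J_t'(A)$ from its widths, summing over $k\le\min\{O_t(A),|A|-1\}$.

Suppose both confidence boxes contain the true means. Then $\bar p_t(A)\ge p_{t,A}$. Apply Lemma B.1 to the flags, with $P'$ given by the means $L_t$. It yields $\bar p_t(A)\le16\max\{p_{t,A},J_t'(A)\}$.

The proof of Lemma 4.4 now gives $\bar p_t(A)g^2\le16\Gamma(J_t(A)+J_t'(A))$. So (8) holds with $\rho=p_{t,A_t^\circ}$ and with $J_t+J_t'$ in place of $J_t$. Sum as before, counting two failure events. □

**Proof of Proposition 4.7.** Let $m=d-1$ and $N=\lfloor e^{m/16}\rfloor$. By Hoeffding's inequality and a union bound, there are $z_1,\dots,z_N\in\{\pm1\}^m$ with pairwise inner products at most $m/2$. The unit vectors $v_i=(z_i/\sqrt m,1)/\sqrt2$ then have pairwise inner products in $[0,3/4]$.

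List $i$ is $(g_i,a_i)$, with features $0$ and $v_i$, reward $w(a_i)$, and $\gamma_1=\gamma_2=1$. In instance $j$, we set $\theta_*=v_j$, and the scan passes position 1 exactly when the first item is $g_j$. List $j$ is optimal and always fully observed. Every other list loses at least $1/4$ and reveals only a zero.

Until list $j$ is played, the feedback does not depend on $j$. For uniform $j$, with probability at least $1/2$ it is not played in the first $\min\{n,\lfloor N/2\rfloor\}$ rounds. So some instance has regret at least $\min\{n,\lfloor N/2\rfloor\}/8$. □

## C. Proofs of Theorem 4.8 and Corollary 4.9

We use the Minkowski–Hlawka theorem (Hlawka, 1943) in the following form. If $m\ge2$ and a centered ball in $\mathbb R^m$ has volume less than $v$, then some lattice of determinant $v$ has no nonzero point in that ball.

A ball of radius $r\sqrt m$ has volume less than $(2\pi er^2)^{m/2}$. Hence there is a lattice $\Lambda^*$ of determinant $(2\pi e)^{m/2}$ whose nonzero vectors have length at least $\sqrt m$. Let $\Lambda$ be its dual, so $\det\Lambda=(2\pi e)^{-m/2}$.

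The next lemma needs only a bound on the trace. This is what lets it handle adaptive sampling.

**Lemma C.1.** *Let $g$ be the density of $N(b,W^{-1})$, where $b\in\mathbb R^m$, $W\succ0$ and $\operatorname{tr}W\le2m$. Then*
$$\frac{17}{18}\le\det\Lambda\sum_{z\in\Lambda}g(z)\le\frac{19}{18}.$$

*Proof.* Put $\Sigma=W/(4\pi^2)$, $\psi(y)=\exp(-\frac12y^\top\Sigma^{-1}y)$ and $Z=\sum_{y\in\Lambda^*}\psi(y)$. By Poisson summation, the middle expression equals $\sum_{y\in\Lambda^*}\psi(y)\cos(2\pi y^\top b)$. This differs from 1 by at most $Z-1$.

Let $Y$ have law $\psi/Z$ on $\Lambda^*$. The Fourier transform of $\psi$ is positive, so Poisson summation also gives $\sum_{y\in\Lambda^*}\psi(y-v)\le Z$ for every shift $v$. Completing the square gives $\mathbb Ee^{s^\top Y}\le e^{s^\top\Sigma s/2}$ for all $s$.

Since $Y$ is symmetric, comparing second-order terms at $s=0$ shows $\mathbb EYY^\top\preceq\Sigma$. Therefore
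$$1-\frac1Z=\mathbb P(Y\ne0)\le\frac{\mathbb E\|Y\|_2^2}{m}\le\frac1{2\pi^2}<\frac1{19},$$
and $Z-1<1/18$. □

Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$, and let $\pi_0$ be its law. Let $\pi_1$ be the law on $\Lambda$ proportional to $\varphi$. Fix $\delta=1/3200$ and define the shell $\mathcal B=\{\zeta:|\|\zeta\|_2^2/m-1|\le\delta\}$.

**Lemma C.2.** *There is a universal $m_0\ge2$ such that, for $m\ge m_0$,*
$$\pi_1(\mathcal B)\ge0.9,\qquad\pi_0\big(\zeta\in\mathcal B\text{ and }z^\top\zeta\le(1-3\delta)m\text{ for all }z\in\Lambda\cap\mathcal B\big)\ge0.9.$$

*Proof.* For $|s|<1$, Lemma C.1 with $W=(1-s)I$ and with $W=I$ gives
$$\mathbb E_{\pi_1}e^{s\|\zeta\|_2^2/2}\le\tfrac{19}{17}(1-s)^{-m/2}.$$
So the chi-square Chernoff bounds hold for $\pi_1$ up to a factor $19/17$. Both $\pi_0(\mathcal B)$ and $\pi_1(\mathcal B)$ thus tend to 1 as $m\to\infty$.

By Lemma C.1 again,
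$$\pi_0\Big(\operatorname{dist}(\zeta,\Lambda)\le\frac{\sqrt m}{20}\Big)\le\int_{\|v\|_2\le\sqrt m/20}\ \sum_{z\in\Lambda}\varphi(z+v)\,dv\le\frac{19}{18}\Big(\frac{2\pi e}{20}\Big)^m\to0.$$
Finally, if $z,\zeta\in\mathcal B$ and $\|z-\zeta\|_2>\sqrt m/20$, then $z^\top\zeta/m\le1+\delta-1/800=1-3\delta$. □

**Proof of Theorem 4.8.**

*The problem.* If $d>m_0$, take $m=d-1$ and $\mathcal Z=\Lambda\cap\mathcal B$. Otherwise take $m=1$ and $\mathcal Z=\{1\}$, and pad all vectors with zeros. In both cases $m\ge d/m_0$. Put
$$\Gamma'=B^2R^2C',\qquad\Delta=\min\Big\{\frac14,\ \frac{B\sqrt{C'}}4,\ \frac{\delta m^2\Gamma'}{16qM}\Big\}.$$

There is an item $0$, and an item $(z,k)$ for each $z\in\mathcal Z$ and $2\le k\le K$. The parameter is indexed by $\zeta\in\mathbb R^m$:
$$x_0=\Big(0,\frac1{\sqrt2}\Big),\qquad x_{(z,k)}=\Big(\frac{2\Delta\gamma_kz}{BC'\sqrt m},\frac1{\sqrt2}\Big),\qquad\theta_*=\Big(\frac{\zeta}{2\sqrt m},\frac1{\sqrt2}\Big).$$
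The means are
$$w(0)=\frac12,\qquad w(z,k)=\frac12+\frac{\Delta\gamma_k}{BC'}\cdot\frac{z^\top\zeta}{m}.$$
Note that $\Delta\gamma_k/(BC')\le1/4$. So whenever $\|\zeta\|_2^2\le(1+\delta)m$, all norms are at most 1 and all means lie in $[0,1]$. Call such $\zeta$ *valid*. The law $P_\zeta$ of the history is defined for every $\zeta$, valid or not.

The safe list is $(0)$, with constant reward $\frac12+(1-2\delta)\Delta$. The risky lists are $A_z=(0,(z,2),\dots,(z,K))$. The reward of $A_z$ is $\frac12+B\sum_{k\ge2}\gamma_k(w(z,k)-\frac12)$, clipped to $[0,1]$. This is monotone and $B$-Lipschitz, and it equals $\frac12+\Delta z^\top\zeta/m$ for valid $\zeta$.

The scan reads the whole list if the first weight exceeds the $(1-q)$-quantile of $N(\frac12,R^2)$. Otherwise it stops at position 1. The safe list thus has observation probability 1, and each risky list has observation probability $q$.

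Call a valid $\zeta$ *far* if $z^\top\zeta\le(1-3\delta)m$ for all $z\in\mathcal Z$. For far $\zeta$, we have $p_{\rm opt}=1$ and each risky play loses at least $\delta\Delta$. For $\zeta\in\mathcal Z$, we have $p_{\rm opt}=q$ and each safe play loses at least $\delta\Delta$. It suffices to find one of these parameters with regret at least $\delta\Delta n/16$.

*Few observations under far parameters.* We may assume that every far $\zeta$ has regret at most $\min\{M,\delta\Delta n/16\}$. Let $T$ count the risky plays, and let $F$ count those that are fully observed. For far $\zeta$,
$$\mathbb E_\zeta T\le\frac n{16},\qquad\mathbb E_\zeta F=q\,\mathbb E_\zeta T\le\frac{qM}{\delta\Delta}\le\frac{m^2\Gamma'}{16\Delta^2}.$$
By Markov's inequality, the event
$$\mathcal A=\{T\le n/2,\ F\le m^2\Gamma'/(2\Delta^2)\}$$
has $P_\zeta(\mathcal A)\ge3/4$. We will find $\zeta\in\mathcal Z$ with $P_\zeta(\mathcal A)\ge1/2$. Its regret is at least $\delta\Delta n/4$, which completes the proof.

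*The case $m=1$.* The parameter $0$ is far. The chain rule gives
$$\mathrm{KL}(P_0\|P_1)=\frac{\Delta^2}{2\Gamma'}\,\mathbb E_0F\le\frac1{32}.$$
By Pinsker's inequality, $P_1(\mathcal A)\ge3/4-1/8>1/2$.

*The case $m\ge m_0$.* The algorithm's choices and the weight of item 0 cancel in the likelihood ratio. Hence
$$\frac{dP_\zeta}{dP_0}=\exp\Big(\zeta^\top S-\frac12\zeta^\top Q\zeta\Big),\qquad Q=\frac{\Delta^2}{\Gamma'm^2}\sum_{i=1}^Fz_iz_i^\top.$$
Here $z_1,\dots,z_F$ index the fully observed risky plays, and $S$ depends only on the history. Since $\|z_i\|_2^2\le2m$, we have $\operatorname{tr}Q\le m$ on $\mathcal A$.

Fix a history in $\mathcal A$. As a function of $\zeta$, the product $\varphi(\zeta)\,dP_\zeta/dP_0$ is a multiple of a Gaussian density with inverse covariance $I+Q$, whose trace is at most $2m$. Apply Lemma C.1 to this density and to $\varphi$:
$$\int\frac{dP_\zeta}{dP_0}\,d\pi_1(\zeta)\ge\frac{17}{19}\int\frac{dP_\zeta}{dP_0}\,d\pi_0(\zeta).$$
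Integrate over $\mathcal A$ with respect to $P_0$ and use Lemma C.2:
$$\int P_\zeta(\mathcal A)\,d\pi_1(\zeta)\ge\frac{17}{19}\cdot0.9\cdot\frac34>0.6.$$
Since $\pi_1(\mathcal Z)\ge0.9$, some $\zeta\in\mathcal Z$ has $P_\zeta(\mathcal A)\ge1/2$. □

**Proof of Corollary 4.9.** Let $M=\mathcal R(1)$, which is positive by Theorem 4.8 with $q=1$. The hypotheses give $B^2R^2C'\ge\Gamma/2$ and $B\sqrt{C'}\ge1/\sqrt2$. So for every $q$,
$$\mathcal R(q)\ge\max\Big\{M,\ \frac c2\min\Big\{n,\frac{\Gamma d^2n}{qM}\Big\}\Big\}.$$
Taking $q=1$ shows $M=\Omega(1)$. With $\eta=\Gamma d^2\ell/M$, Theorem 4.3 bounds the regret of C³-PUCB on instances with $p_{\rm opt}\ge q$ by
$$\min\Big\{n,\frac{\ell\,\Gamma d^2n}{qM}\Big\}+2^{15}\ell M+1=O(\ell\,\mathcal R(q)).\qquad\square$$

## D. The Oracle

**A polynomial-time implementation.** Suppose $f(A,w)=B\sum_k\gamma_kw(a_k)$ with $B\sum_k\gamma_k\le1$. Suppose also that $\bar p(A)=\prod_{k<|A|}c(a_k)$ for numbers $c(a)\in[0,1]$. This form holds in Section 4.2.3, and for Bernoulli weights with stopping at the first zero or the first one.

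For $\tau>0$, give item $a$ the cost $\lfloor K\log_2(1/c(a))\rfloor$. Require the items before the last to cost at most $K\log_2(1/\tau)$ in total. Every list with $\bar p\ge\tau$ meets this budget. Rounding loses less than $K$ in total, so every list that meets it has $\bar p\ge\tau/2$. For $\tau=0$, omit the budget.

For paths in an acyclic network, dynamic programming over the node, the position and the cost spent maximizes $f$ under this budget. For arbitrary lists of length $K$ with nonincreasing discounts, enumerate the last item, sort the other items by decreasing $U$, and run the same program along that order. Both give $\alpha=1$ in polynomial time.

**Using only the ordinary oracle.** Let $\mathcal O$ be the $\alpha$-approximation oracle of Li et al. (2016), and suppose $f$ can be evaluated. Choose $u_t\in I_t$ to maximize
$$f(\mathcal O(u),u)-\frac{\eta}{4\bar p_t(\mathcal O(u))}$$
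to within $1/n$, and play $A_t=\mathcal O(u_t)$.

When $w_t\in I_t$, the point $u=w_t$ is a candidate. So (9) holds up to $1/n$, with $u_t$ in place of $U_t$, with $A_t^\circ=A_t^*$, and with $\rho=\rho_t(\mathcal O(w_t),w_t)$. Lemma 4.4 applies to $u_t$, and the rest of the proof gives
$$R^\alpha(n)\le\mathbb E\sum_{t=1}^n\min\Big\{1,\frac{\eta}{\rho_t(\mathcal O(w_t),w_t)}\Big\}+\frac{2^{15}\Gamma d^2\ell^2}{\eta}+2.$$
Here only the oracle's answer at the true means needs to be observable, and monotonicity is not used. The search over $u$ need not be efficient.
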